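# Outlearning a Learning User: Optimal Recommendations Without User Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender that sees only the choices of a user who is still learning her tastes appears to be limited by how fast she learns. Known regret bounds worsen with her convergence rate and become linear if she does not converge. We remove this limit for *error-driven* users, who move their estimate of a consumed item toward its reward. The class includes least squares, Kalman filters and the Rescorla–Wagner rule, and allows unknown, adversarial gains. Our algorithm, Probe and Triangulate (PAT), has regret $\tilde O(\bar S d\sqrt T)$. Here $\bar S$ bounds the user's *stubbornness*, the ratio of her error to how much her beliefs move. Stubbornness is constant for gradient learners with step sizes $t^{-\alpha}$, for every $\alpha\in[0,1)$. It is also constant for users with bounded beliefs and constant gains, however biased they are. The rate $d\sqrt T$ is optimal even if rewards are observed, and the linear dependence on stubbornness is necessary.

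## 1 Introduction

Recommender systems infer preferences from choices, yet people often discover their preferences only by consuming what is recommended. Yao et al. (2022) formalized this loop. The system offers two items. The user picks one using her current estimate of a linear utility, and privately learns from the reward. If her error decays like $t^{\gamma-1/2}$, their algorithm has regret $\tilde O(d^2T^{1/2+\gamma})$. They conclude that the system inherits the user's convergence rate, and that no-regret learning is impossible when $\gamma\ge1/2$.

The excluded case contains the standard model of human learning. A Rescorla–Wagner user with a constant learning rate keeps chasing recent noise and never converges. A user with confirmation bias may remain far from the truth forever. Such users need a recommender most. For example, a myopic Rescorla–Wagner user choosing alone from the unit ball always updates parallel to her estimate, so she never leaves the line on which she started.

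We ask whether the system can learn what its user never will. An accuracy bound alone cannot permit this, since it allows a user who ignores her rewards. Common learning rules have another property: a user who is indifferent about an item, and then enjoys it, will favor it afterwards. The system can therefore find a point of indifference, serve that item, and read the sign of the reward from her next choice. This reading is unaffected by her past errors.

We make three contributions.

1. For every regular error-driven user who usually picks her higher-rated item, PAT locates the preference parameter at the optimal rate, up to one degree of freedom. The last degree of freedom is governed by stubbornness (Theorem 2).
2. We obtain regret $\tilde O(d\sqrt T)$ for slow, non-convergent and persistently biased users (Corollary 3). A simpler algorithm does so for Rescorla–Wagner users with softmax choices (Theorem 1).
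3. We show that the bound is optimal, up to logarithms, in $(d,T)$ for bounded stubbornness and in $(\bar S,T)$ for $d=2$ (Theorem 4).

## 2 Related Work

The closest work is Yao et al. (2022), whose protocol, catalog assumptions and regret we keep. Cheng et al. (2024) model an improving user by corruption of size $t^{\rho-1}$ and prove that regret of order $d\max\{\sqrt T,T^\rho\}$ is unavoidable in that model. Both papers constrain the size of the user's error. We constrain the direction of her updates.

A second direction infers rewards by watching a learner (Jacq et al., 2019; Ramponi et al., 2020; Abdel Sadek et al., 2026; Petriconi et al., 2026). The first two papers exploit the fact that a learner's updates carry reward information. Our nearest conceptual precedent is Chan et al. (2019), who observe that a win-stay-lose-shift human reveals her rewards to an assistant in a finite-armed bandit. Our probes elicit such behavior from a user whose state and gains are unknown.

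Finally, we use several established ideas. Theorem 1 performs the iterate averaging of Polyak and Juditsky (1992) through one-bit observations. Bisection toward indifference is standard in preference elicitation, and Komiyama and Noda (2021) use indifference to extract information from informed users. Lemma 1 is a randomized form of Fourier spectral differentiation (Trefethen, 2000).

## 3 The Problem of Learning Faster than the User

Let $d\ge2$, and let $\theta_*\in\mathbb R^d$ be an unknown unit vector. In each round $t\in[T]$:

1. The system offers two items $a_{0,t},a_{1,t}$ from a catalog $\mathcal A$.
2. The user picks one, $a_t$, and privately receives $r_t=\theta_*^\top a_t+\xi_t$.
3. She updates her estimate $\theta_t$. The system sees only $a_t$.

Write $a^*(x)=\arg\max_{a\in\mathcal A}x^\top a$. The regret is
$$R_T=\sum_{t=1}^T\theta_*^\top\big(2a^*(\theta_*)-a_{0,t}-a_{1,t}\big).$$

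**Assumption 1 (catalog).** $\mathcal A$ is compact, contains the unit ball, and lies in the ball of radius $D$. The map $a^*$ is $L$-Lipschitz on unit vectors.

This is the setting of Yao et al. (2022), with inner radius scaled to one. As they note, for a unit vector $\hat\theta$,
$$\theta_*^\top\big(a^*(\theta_*)-a^*(\hat\theta)\big)\le(\theta_*-\hat\theta)^\top\big(a^*(\theta_*)-a^*(\hat\theta)\big)\le L\|\hat\theta-\theta_*\|^2.$$
Exploring for $T_0$ rounds and then offering $a^*(\hat\theta)$ in both slots therefore gives
$$R_T\le4DT_0+2LT\|\hat\theta-\theta_*\|^2.\tag{1}$$

Fix a known $h\in(0,1]$. Call a function *smooth on an interval* if it extends holomorphically, with modulus at most 2, to the complex $h$-neighborhood of that interval.

**Assumption 2 (rewards).** For $\|a_t\|\le1$, given everything before the reward is drawn, $\mathbb E\operatorname{sign}(r_t)=G(\theta_*^\top a_t)$. The function $G$ is unknown and smooth on $[-1,1]$, with $\kappa=G'(0)>0$.

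This covers Gaussian and logistic noise, Gaussian noise plus any independent i.i.d. term, and $\pm1$ rewards. The system knows an interval $[\kappa_0,\kappa_1]\subset(0,2/h]$ containing $\kappa$. Our bounds do not depend on its width.

### 3.1 Modeling an Error-Driven User

**Estimation Rule.** The user updates by
$$\theta_{t+1}=\lambda_t\big(\theta_t+(r_t-\theta_t^\top a_t)\,w_t\big),\qquad\lambda_t>0.$$
The gain vector $w_t$ and the rescaling $\lambda_t$ are unknown. They may depend arbitrarily on the history, including $r_t$.

Ridge regression has $w_t=V_{t+1}^{-1}a_t$, where $V_t=V_0+\sum_{s<t}a_sa_s^\top$. The *delta rule* (Rescorla and Wagner, 1972) has $w_t=\eta_ta_t$ and $\lambda_t=1$. Kalman filters, weight decay, and different learning rates for good and bad news also have this form.

**Decision Rule.** She rates items by $\hat r(a)=\theta_t^\top a+b_t(a)$, where $b_t$ is any even function. This allows the bonus $\beta_t\|a\|_{V_t^{-1}}$ with any sign and size of $\beta_t$, provided both slots share it. We consider two kinds of chooser.

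- A *sharp* chooser picks an item of highest rating with conditional probability at least $2/3$.
- A *soft* chooser picks $a$ over $a'$ with probability $\frac12+\frac12H(\hat r(a)-\hat r(a'))$. Here $H$ is unknown, odd and smooth on $\mathbb R$, with $H'(0)>0$. Softmax is an example.

**Definition 1 (regularity).** Round $t$ is *regular* if
$$w_t^\top a_t\ge\|a_t\|^2/\Lambda,\qquad\|w_t\|\le\Lambda\|a_t\|,\qquad\|\theta_t\|,\ |r_t|\in[1/\Lambda,\Lambda].$$
The user is regular if, with probability at least $1-1/T$, all rounds $T_0/2<t\le T_0$ are regular.

The known bound $\Lambda\ge2$ enters the regret only through its logarithm, so it can be any polynomial in $T$. Regularity does not require $\theta_t$ to be near $\theta_*$.

Throughout, $T$ exceeds a constant, $d\le T$ and $T_0\le T$; otherwise our regret bounds are trivial. Constants $c,C$ may depend on $D,L,h,\kappa,H'(0)$, the noise constants and the ratio $\chi$ below. The notation $\tilde O$ also hides powers of $\log(\Lambda T)$. For a random vector $Y$, we write $\|Y\|_{L^p}=(\mathbb E\|Y\|^p)^{1/p}$.

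## 4 No-Regret System Learning without User Convergence

### 4.1 Preliminaries on Removing an Unknown Link

Randomizing the size of an item turns an unknown smooth response into a linear one.

**Lemma 1.** For $B\ge1$, put $\tau=h/(2B)$ and $N=\lceil(2/\tau)\log(16T/\tau^2)\rceil$, and define
$$\omega(\phi)=2\sum_{j=1}^Nj\sin(j\phi),\qquad W=N(N+1).$$
Then $|\omega|\le W$ and $W\ge2/h$. If $F$ is smooth on $[-B,B]$ and $\phi$ is uniform on $[0,2\pi)$, then
$$\big|\mathbb E[\omega(\phi)F(z\sin\phi)]-F'(0)z\big|\le1/T\qquad\text{for all }|z|\le B.$$

### 4.2 Warm-up: Fast Learning from a Forgetful User

Call a delta-rule user *admissible* if the following conditions hold.

- $\|\theta_1\|\le T$, and the noise is conditionally centered and sub-Gaussian.
- Each $\eta_t\in(0,1]$ is chosen before $r_t$ is drawn.
- For some $\eta\ge C_0\log^2T/\sqrt T$, we have $\eta\le\eta_t\le\chi\eta$ whenever $T_0/4<t\le T_0$. Here $C_0$ is a large constant.

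Our algorithms use $T_0=\tilde O(d\sqrt T)$. So every schedule $\eta_t=\eta_1t^{-\alpha}$ with $\alpha\in[0,1)$ is admissible once $T$ exceeds a polynomial in $d/\eta_1$, whose degree depends on $\alpha$.

**Technical Highlight I: Averaging on the User's Behalf.** Given the pair $(a,-a)$, the user's bonuses cancel and $a_ta_t^\top$ does not depend on her choice. Her errors then average out over time, and Lemma 1 lets the system compute the average.

> **Algorithm 1.** Set $n=\lceil d\sqrt T\rceil$ and $T_0=2n$. Take $\omega$ from Lemma 1 with $B=C\log^2T$.
>
> 1. For $t\le2n$, draw a uniform unit vector $g_t$ and a uniform angle $\phi_t$. Offer $\pm g_t\sin\phi_t$, and let $q_t\in\{\pm1\}$ be the sign chosen.
> 2. Let $\hat\theta$ be the direction of $\sum_{t=n+1}^{2n}\omega(\phi_t)q_tg_t$. Commit to $a^*(\hat\theta)$.

**Theorem 1.** Under Assumption 1, Algorithm 1 has $\mathbb ER_T=\tilde O(d\sqrt T)$ against every admissible delta-rule soft chooser with a deterministic, nonincreasing step-size schedule.

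The algorithm knows neither the schedule nor the choice function. Proofs are in Appendix A.

### 4.3 Robust Learning from Any Error-Driven User

Averaging cannot remove a bias. For general gains we read the rewards instead.

**Technical Highlight II: Probing and Triangulation.** Very small items reveal the user's opinion while barely changing it. Bisection with them finds a direction $x$ with $\theta_t^\top x\approx0$. After she consumes $x$, her choice between $x$ and $-x$ gives the sign of the reward. This measures $\theta_*$ on the hyperplane $\theta_t^\perp$, up to the unknown scale $\kappa$. When her beliefs move, the hyperplane tilts and exposes the remaining direction.

> **Algorithm 2: Probe and Triangulate (PAT).** The input is $n$. Take $\omega,W$ from Lemma 1 with $B=1$. Let $J'$ be the least odd integer above $36\log T$, and set
> $$\iota=\tfrac1{20}(\Lambda T)^{-4},\qquad J=\lceil\log_2(\pi/\iota)\rceil,\qquad\nu=\frac{\iota}{4\Lambda^3J'(J+2)}.$$
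> To *ask* a unit vector $x$, offer $\pm\nu x$ for $J'$ rounds and return the majority sign. Run probes $k=1,\dots,2n$:
>
> 1. **Orient.** Draw a uniform orthonormal pair $(g_k,g_k')$, and let $g(\psi)=g_k\cos\psi+g_k'\sin\psi$. Ask $g_k$, with answer $q_k$. Set $\psi_+=0$ if $q_k=1$ and $\psi_+=\pi$ otherwise. Set $\psi_-=\psi_++\pi$.
> 2. **Bisect.** Repeat $J$ times: ask $g(\psi)$ at the midpoint $\psi$. Replace $\psi_+$ by $\psi$ if the answer is $+1$, and $\psi_-$ otherwise. Finally set $x_k=g(\psi_+)$.
> 3. **Taste.** Draw a uniform angle $\phi_k$, and offer $x_k\sin\phi_k$ in both slots.
> 4. **Read.** Ask $x_k$, with answer $q_k'$. Set $y_k=\omega(\phi_k)\operatorname{sign}(\sin\phi_k)\,q_k'$.
> 5. **Teach.** Offer one item in both slots: a uniform unit vector with probability $1/2$, and $0$ otherwise.
>
> Retain the probes $k>n$. With sums over these probes, define
> $$\mathcal L(\vartheta)=\sum_k(y_k-\vartheta^\top x_k)^2,\qquad\Theta=\{\vartheta:\kappa_0\le\|\vartheta\|\le\kappa_1\},$$
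> $$\mathcal C=\{\vartheta\in\Theta:\mathcal L(\vartheta)\le\min_\Theta\mathcal L+\beta\},\qquad\beta=18W^2d\log(3T).$$
> Among directions of vectors in $\mathcal C$, let $\hat\theta$ maximize $\hat\theta^\top\sum_kq_kg_k$. Commit to $a^*(\hat\theta)$.

PAT explores for $T_0=\tilde O(n)$ rounds. Among the hypotheses that fit the rewards, it takes the one closest to the user's average opinion.

Let $u_k$ be the direction of her estimate at the start of probe $k$. From now on, sums over $k$ range over retained probes.

**Definition 2 (stubbornness).** The user's error, spread and correlation are given by
$$\mathsf{err}^2=\frac1n\sum_k\|u_k-\theta_*\|^2,\qquad\mathsf{spr}^2=\min_{\|v\|=1}\frac1n\sum_k\sin^2\angle(u_k,v),\qquad\rho=\frac1n\sum_ku_k^\top\theta_*.$$
Her stubbornness is
$$S=1+\frac{\mathsf{err}}{\max\{\mathsf{spr},\,d/\sqrt n\}}.$$

A user is thus stubborn only if she is both wrong and still.

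**Theorem 2.** Under Assumptions 1 and 2, run PAT against any regular error-driven sharp chooser. Let
$$\epsilon=\frac{12Wd}{\kappa}\sqrt{\frac{\log(3T)}n}=\tilde O(d/\sqrt n).$$
With probability at least $1-6/T$:

1. $\mathcal C$ contains $\kappa\theta_*$ and lies within distance $\sqrt2\kappa\epsilon$ of a line.
2. $\|\hat\theta-\theta_*\|\le4S\epsilon$.
3. If $\kappa$ is known, meaning $\kappa_0=\kappa_1$, and $\rho>0$, then $\|\hat\theta-\theta_*\|\le4\epsilon/\rho$.

Consequently $\mathbb ER_T=\tilde O\big(n+d^2T\,\mathbb E[S^2]/n\big)$. In particular, if $n=\lceil\bar Sd\sqrt T\rceil$ and $\mathbb ES^2\le\bar S^2$, then
$$\mathbb ER_T=\tilde O(\bar Sd\sqrt T).$$

The proof never relates the user's states in different probes. So the theorem also holds if each probe meets a different user with the same $\theta_*$. A collectively mistaken crowd reveals the truth, provided its members' indifference hyperplanes differ enough.

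We next bound stubbornness for concrete users. One setting of PAT covers all of them.

**Corollary 3.** In the setting of Theorem 2, take $n=\lceil d\sqrt T\rceil$, so that $\mathbb ER_T=\tilde O(\mathbb E[S^2]\,d\sqrt T)$.

- **(a) Slow and forgetful users.** Consider an admissible delta-rule user whose noise has conditional variance bounded below. Then $\mathbb ES^2=O(1)$, although $\mathsf{err}^2\ge c\min\{1,\eta d\}$ with probability $1-O(T^{-2})$.
- **(b) Biased users.** Suppose that $w_t^\top a_t\ge\eta\|a_t\|^2$, $\|w_t\|\le\|a_t\|$ and $\|\theta_t\|\le B$, where $B\ge1$. Suppose also that $|r_t|$ exceeds a positive constant with conditional probability at least $1/2$. Then $\mathbb ES^2=O(B^2/\eta^2)$, however the gains are chosen.
- **(c) Convergent users.** Suppose that, with probability $1-1/T$, $\|\theta_t-\theta_*\|_{V_t}\le\Gamma$ for all $t\le T_0$. Then $\mathbb ES^2=O(1+\Gamma^2/d)$. If $\kappa$ is known and $\Gamma\le T^{1/4}/4$, then $\mathbb ER_T=\tilde O(d\sqrt T)$.

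For ridge regression with sub-Gaussian noise, $\Gamma=\tilde O(\sqrt d)$ (Abbasi-Yadkori et al., 2011), so (c) gives $\tilde O(d\sqrt T)$ without knowing $\kappa$.

The estimation rule of Yao et al. (2022), with a logarithmic confidence factor, gives $\Gamma=\tilde O((d\sqrt T)^\gamma)$. Hence, for the users of Theorem 2, known $\kappa$ and large $T$, their bound $d^2T^{1/2+\gamma}$ improves to $d\sqrt T$ for every $\gamma<1/2$. Parts (a) and (b) reach users with no valid $\gamma<1/2$. Proofs are in Appendix B.

### 4.4 A Regret Lower Bound

**Theorem 4.** Let $\mathcal A$ be the unit ball.

- **(a)** Let $T\ge d^2$ and let the noise be $N(0,1)$. For every user whose rules do not depend on $\theta_*$, and every system, even one that sees the rewards, some $\theta_*$ gives $\mathbb ER_T\ge(d-1)\sqrt T/16$.
- **(b)** Let $d=2$ and $\alpha\in[T^{-1/2},1/30]$. There are a regular error-driven sharp chooser and two instances with Gaussian noise such that every system has $\mathbb ER_T\ge\sqrt T/(256\alpha)$ on one of them. On both instances, $\mathbb ES^2=O(\alpha^{-2})$ and $\rho\ge1/2$ for every $n$.

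Part (a) is the classical linear bandit rate (Rusmevichientong and Tsitsiklis, 2010), proved here for our normalization. Part (b) shows that regret must grow linearly with stubbornness, all the way to $\Omega(T)$. It also shows that part 3 of Theorem 2 needs $\kappa$ to be known. Proofs are in Appendix C.

## 5 Conclusion

For error-driven users, convergence is not what limits the system. A user who keeps reacting to her experience can support the optimal regret rate while remaining wrong herself.

The results have limits. PAT uses items of inverse-polynomial size and needs choices that stay informative at that size. Algorithm 1 has no such need, but we analyze it only for the delta rule. Our model also excludes the slot-dependent adversarial bonuses allowed by Yao et al. (2022). Soft choosers with adversarial gains, and $\sqrt T$ regret without curvature, remain open.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
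- K. Abdel Sadek, M. Bedaywi, R. Gould, S. Russell. Learning the preferences of a learning agent. arXiv:2605.09217, 2026.
- L. Chan, D. Hadfield-Menell, S. Srinivasa, A. Dragan. The assistive multi-armed bandit. HRI, 2019.
- Y. Cheng, F. Yao, X. Liu, H. Xu. Learning from imperfect human feedback: a tale from corruption-robust dueling. arXiv:2405.11204, 2024.
- A. Jacq, M. Geist, A. Paiva, O. Pietquin. Learning from a learner. ICML, 2019.
- J. Komiyama, S. Noda. Deviation-based learning. arXiv:2109.09816, 2021.
- M. Petriconi, N. Menet, C. Vernade. Learning from a bandit learner. arXiv:2610.26103, 2026.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
- B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. SIAM J. Control Optim., 1992.
- G. Ramponi, G. Drappo, M. Restelli. Inverse reinforcement learning from a gradient-based learner. NeurIPS, 2020.
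- R. Rescorla, A. Wagner. A theory of Pavlovian conditioning. In *Classical Conditioning II*, 1972.
- E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. J. Theoret. Probab., 2009.
- P. Rusmevichientong, J. Tsitsiklis. Linearly parameterized bandits. Math. Oper. Res., 2010.
- L. N. Trefethen. *Spectral Methods in MATLAB*. SIAM, 2000.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- F. Yao, C. Li, D. Nekipelov, H. Wang, H. Xu. Learning from a learning user for optimal recommendations. arXiv:2202.01879, 2022.

## Appendix A. Omitted Proofs in Sections 4.1 and 4.2

We repeatedly use the inequality
$$\Big\|\frac x{\|x\|}-\frac y{\|y\|}\Big\|\le\frac{2\|x-y\|}{\|x\|}.\tag{2}$$

**Proof of Lemma 1.** The bounds on $W$ are immediate. Let $f(\phi)=F(z\sin\phi)$. For real $x$ and $|y|\le\tau\le1/2$, we have $|\sin(x+iy)-\sin x|\le|y|\cosh y<2\tau$. So $f$ is holomorphic and bounded by 2 on the strip $|\operatorname{Im}\phi|\le\tau$.

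Shifting the contour shows that the sine coefficients $f_j=2\mathbb E[f(\phi)\sin j\phi]$ satisfy $|f_j|\le4e^{-\tau j}$. Now $F'(0)z=f'(0)=\sum_{j\ge1}jf_j$, while $\mathbb E[\omega f]=\sum_{j\le N}jf_j$. The difference is at most
$$4e^{-\tau N/2}\sum_{j\ge1}je^{-\tau j/2}\le16\tau^{-2}e^{-\tau N/2}\le1/T.\qquad\blacksquare$$

Write $\Delta_t=\theta_t-\theta_*$ and $X_t=\|\Delta_t\|^2$. A *block* is one round of Algorithm 1 or one probe of PAT.

**Lemma 2.** For an admissible delta-rule user, $p\ge1$ and $t\le T_0+1$, we have $\|X_t\|_{L^p}\le X_1+Cp^2t$. If a block starts at $t_0>T_0/4$ and $j$ full blocks lie between $t_0$ and $t$, then, conditionally on the past at $t_0$,
$$\|X_t\|_{L^p}\le e^{-j\eta/(2dp)}X_{t_0}+Cp^3\eta d.$$
In particular, $\|X_t\|_{L^p}\le Cp^3\eta d$ for $t>T_0/2$ and $p\le5\log T$.

*Proof.* Rio (2009) shows that
$$\|Y+Z\|_{L^q}^2\le\|Y\|_{L^q}^2+(q-1)\|Z\|_{L^q}^2$$
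for real random variables with $\mathbb E[Z\mid Y]=0$ and $q\ge2$. Taking inner products with an independent standard Gaussian vector extends this to random vectors.

We have $\Delta_{t+1}=Y+\eta_t\xi_ta_t$, where $Y=(I-\eta_ta_ta_t^\top)\Delta_t$ satisfies
$$\|Y\|^2\le X_t-\eta_t(a_t^\top\Delta_t)^2.$$
So a round with $\eta_t\|a_t\|\le b$ increases $\|X_t\|_{L^p}$ by at most $Cp^2b^2$. This proves the first claim. It also bounds the total increase in a block after $T_0/4$ by $Cp^2\eta^2$.

Each block has a round with $\mathbb E[a_ta_t^\top\mid\text{past}]=I/(2d)$. In that round, $\|Y\|^{2p}\le X_t^{p-1}\|Y\|^2$ gives $\mathbb E\|Y\|^{2p}\le(1-\frac\eta{2d})\mathbb EX_t^p$. Summing the geometric series proves the second claim. The last follows from the first two and $\eta n\ge C_0d\log^2T$. ∎

**Proof of Theorem 1.** Sums run over $n<t\le2n$. Let $\bar\theta=\frac1n\sum_t\theta_t$.

*The average is accurate.* Define
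$$\zeta_t=\Big(\frac I{2d}-a_ta_t^\top\Big)\Delta_t+\xi_ta_t.$$
Since $a_ta_t^\top$ does not depend on her choice, these are martingale differences. Lemma 2 gives $\mathbb E\|\zeta_t\|^2\le\mathbb EX_t/(2d)+C\le C$. The update rule yields
$$\frac1{2d}\sum_t\Delta_t=\sum_t\frac{\Delta_t-\Delta_{t+1}}{\eta_t}+\sum_t\zeta_t.$$
By summation by parts and monotonicity, the first sum on the right has $L^2$ norm at most $(3/\eta)\sqrt{C\eta d}\le C\sqrt n$. The second also has $L^2$ norm at most $C\sqrt n$. Hence $\|\bar\theta-\theta_*\|_{L^2}\le Cd/\sqrt n$.

*The system recovers the average.* Let $z_t=2\theta_t^\top g_t$ and $p=\lceil4\log T\rceil$. A coordinate of $g_t$ has $L^{2p}$ norm at most $C\sqrt{p/d}$. With Lemma 2, this gives $\|z_t\|_{L^{2p}}\le Cp^2$. Markov's inequality then gives $\mathbb P(|z_t|>B)\le T^{-8}$.

The conditional mean of $q_t$ is $H(z_t\sin\phi_t)$. Apply Lemma 1 when $|z_t|\le B$ and Hölder's inequality otherwise:
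$$\mathbb E[\omega(\phi_t)q_tg_t\mid\text{past}]=2H'(0)\theta_t/d+e_t,\qquad\|e_t\|_{L^2}\le CW/T.$$
By orthogonality of martingale increments,
$$\Big\|\frac dn\sum_t\omega(\phi_t)q_tg_t-2H'(0)\bar\theta\Big\|_{L^2}\le\frac{CWd}{\sqrt n}.$$
By (2), $\mathbb E\|\hat\theta-\theta_*\|^2=\tilde O(d^2/n)$. Now apply (1). ∎

## Appendix B. Omitted Proofs in Section 4.3

Let $\mathcal F_k$ be the history before probe $k$, and let $r_{(k)}$ be the reward in its tasting round. Let $\Pi_k=\operatorname{span}(g_k,g_k')$. Almost surely $\Pi_k\cap u_k^\perp$ is a line, spanned by a unit vector $x_k^\circ$. (If her estimate is zero, choose $u_k$ arbitrarily.) Invariance under orthogonal maps fixing $u_k$ gives
$$\mathbb E[x_k^\circ x_k^{\circ\top}\mid\mathcal F_k]=\frac{I-u_ku_k^\top}{d-1},\qquad\mathbb E[\operatorname{sign}(u_k^\top g_k)g_k\mid\mathcal F_k]=c_du_k.\tag{3}$$
Here $c_d=\mathbb E|u_k^\top g_k|\ge1/\sqrt{3d}$, by Hölder's inequality and the second and fourth moments of a coordinate.

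### B.1 What a probe measures

**Lemma 3.** With probability at least $1-4/T$, every retained probe satisfies
$$q_k=\operatorname{sign}(u_k^\top g_k),\qquad y_k=\omega(\phi_k)\operatorname{sign}(r_{(k)}),$$
$$|u_k^\top x_k|\le2\iota,\qquad\|x_kx_k^\top-x_k^\circ x_k^{\circ\top}\|\le1/T.$$

*Proof.* Each of the following events fails with probability at most $1/T$.

- All retained rounds are regular.
- In every ask, she picks a highest-rated item in most rounds. One ask fails with probability at most $e^{-J'/18}\le T^{-2}$.
- Every $|\sin\phi_k|$ is at least $T^{-2}$.
- Every $|u_k^\top g_k|$ is at least $T^{-3}$. This uses $\mathbb P(|u_k^\top g_k|\le z)\le z\sqrt d$.

Assume all four, and drop the index $k$.

By (2), one round of an ask moves her direction by at most $4\Lambda^3\nu$. All asks in a probe together move it by at most $\iota$. Her bonuses cancel in each ask. So, before tasting, asking $x$ returns $\operatorname{sign}(u^\top x)$ whenever $|u^\top x|>\iota$. This identifies $q$.

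Bisection therefore maintains $u^\top g(\psi_+)\ge-\iota$ and $u^\top g(\psi_-)\le\iota$. The final interval has length at most $\iota$, so $|u^\top x|\le2\iota$. It follows that
$$\|xx^\top-x^\circ x^{\circ\top}\|=\frac{|u^\top x|}{\|\operatorname{proj}_\Pi u\|}\le2\iota T^3\le1/T.$$

Let $\theta$ and $w$ be her estimate and gain in the tasting round. Then $|\theta^\top x|\le3\Lambda\iota$. So her prediction error $p=r-\theta^\top x\sin\phi$ has the sign of $r$, and $1/(2\Lambda)\le|p|\le2\Lambda$. Regularity gives $\operatorname{sign}(\sin\phi)\,x^\top w\ge|\sin\phi|/\Lambda$. Thus
$$\operatorname{sign}(r\sin\phi)\,x^\top(\theta+pw)\ge\frac1{2\Lambda^2T^2}-3\Lambda\iota\ge\frac1{4\Lambda^2T^2}.$$
Since $\|\theta+pw\|\le3\Lambda^2$, her new direction has a component along $x$ of magnitude greater than $\iota$. The last ask therefore returns $\operatorname{sign}(r\sin\phi)$. ∎

### B.2 The confidence set

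Put $M=I-\frac1n\sum_ku_ku_k^\top$, $\bar u=\frac1n\sum_ku_k$ and $\vartheta_*=\kappa\theta_*$.

**Lemma 4.** With probability at least $1-6/T$, we have $\vartheta_*\in\mathcal C$ and
$$(\vartheta-\vartheta_*)^\top M(\vartheta-\vartheta_*)\le\kappa^2\epsilon^2\qquad\text{for all }\vartheta\in\mathcal C,\tag{4}$$
$$\bar u^\top(\hat\theta-\theta_*)\ge-\epsilon\|\hat\theta-\theta_*\|.\tag{5}$$

*Proof.* By Lemma 1,
$$\omega(\phi_k)\operatorname{sign}(r_{(k)})=\vartheta_*^\top x_k+\zeta_k+e_k,\qquad|e_k|\le1/T,$$
where $\zeta_k$ is centered and $W$-sub-Gaussian given the history through the choice of $x_k$.

Fix $\vartheta\in\Theta$, and put $\delta=\vartheta-\vartheta_*$ and $\ell=2d\log(3T)$. Note that $\|\delta\|\le2W$. Each of the following holds with probability at least $1-e^{-\ell}$:
$$\sum_k(\delta^\top x_k)\zeta_k\le\frac14\sum_k(\delta^\top x_k)^2+2W^2\ell,$$
$$\sum_k(\delta^\top x_k^\circ)^2\ge\frac n{2d}\delta^\top M\delta-4W^2\ell.$$
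The first uses the sub-Gaussian supermartingale with parameter $1/(2W^2)$. The second uses (3) and the bound $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$ for $Z\in[0,1]$.

Expand the squares in $\mathcal L$. On the event of Lemma 3, the two inequalities give
$$\mathcal L(\vartheta)-\mathcal L(\vartheta_*)\ge\frac n{4d}\delta^\top M\delta-6W^2\ell-6W^2.$$
Apply this on a $(W/T)$-net of $\Theta$ with at most $(3T)^d$ points. The total failure probability is at most $1/T$. Passing to the nearest net point costs at most $5W^2$. So, for all $\vartheta\in\Theta$,
$$\mathcal L(\vartheta)-\mathcal L(\vartheta_*)\ge\frac n{4d}\delta^\top M\delta-\beta.$$
Thus $\vartheta_*\in\mathcal C$. Also, every $\vartheta\in\mathcal C$ has $\delta^\top M\delta\le8d\beta/n=\kappa^2\epsilon^2$, which is (4).

A vector martingale with $n$ increments of norm at most 2 exceeds $z$ in norm with probability at most $2e^{-z^2/(8n)}$ (Pinelis, 1994). By (3), outside a further event of probability $1/T$,
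$$\Big\|\frac1{nc_d}\sum_kq_kg_k-\bar u\Big\|\le\sqrt{\frac{24d\log(2T)}n}\le\epsilon.$$
Since $\theta_*$ is a candidate in the maximization defining $\hat\theta$, (5) follows. ∎

### B.3 Proof of Theorem 2

Work on the event of Lemma 4, and write $z=\|\hat\theta-\theta_*\|$.

The matrix $I-M$ is positive semidefinite with trace one. So $M$ has smallest eigenvalue $\mathsf{spr}^2$, with a unit eigenvector $v$, and all its other eigenvalues are at least $1/2$.

**Part 1.** By (4), $\mathcal C$ lies within $\sqrt2\kappa\epsilon$ of the line $\vartheta_*+\mathbb Rv$.

**Part 2.** Suppose first that $\mathsf{spr}<2\epsilon$. By (5), $\frac1n\sum_k\|u_k-\hat\theta\|^2\le\mathsf{err}^2+2\epsilon z$. The triangle inequality gives $z^2\le4\,\mathsf{err}^2+4\epsilon z$, so $z\le2\,\mathsf{err}+4\epsilon$. Since $d/\sqrt n\le\epsilon$, we have $\mathsf{err}\le2\epsilon(S-1)$. Hence $z\le4S\epsilon$.

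Suppose next that $\mathsf{spr}\ge2\epsilon$. Write the selected member of $\mathcal C$ as $\kappa(\theta_*+\delta)$. By (4),
$$\|\delta\|\le\frac\epsilon{\mathsf{spr}}\le\frac12,\qquad\|\operatorname{proj}_{v^\perp}\delta\|\le\sqrt2\epsilon.$$
Also $\sin^2\angle(v,\theta_*)\le2\theta_*^\top M\theta_*\le2\,\mathsf{err}^2$. Splitting $\delta$ along $v$ and $v^\perp$ gives
$$\|\operatorname{proj}_{\theta_*^\perp}\delta\|\le\frac\epsilon{\mathsf{spr}}\sqrt2\,\mathsf{err}+\sqrt2\epsilon=\sqrt2S\epsilon.$$
Since $\theta_*^\top(\theta_*+\delta)\ge1/2$, we get $z\le\tan\angle(\hat\theta,\theta_*)\le2\sqrt2S\epsilon$.

**Part 3.** If $\rho<2\epsilon$, the claim follows from $z\le2$. Otherwise (5) gives $\bar u^\top(\hat\theta+\theta_*)\ge2\rho-2\epsilon\ge\rho$. Let $b$ be the unit vector along $\hat\theta+\theta_*$, so that $\bar u^\top b\ge\rho/2$.

The vector $\delta=\hat\theta-\theta_*$ is orthogonal to $b$, and $\kappa\hat\theta\in\mathcal C$. By (4) and Bessel's inequality,
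$$\epsilon^2\ge\delta^\top M\delta\ge z^2\cdot\frac1n\sum_k(u_k^\top b)^2\ge z^2\rho^2/4.$$

Finally, part 2 gives $\mathbb Ez^2\le16\epsilon^2\,\mathbb ES^2+24/T$, and (1) gives the regret bound. ∎

### B.4 Proof of Corollary 3

The sine of the angle between two lines is a metric. Hence, for every lag $m$,
$$\mathsf{spr}^2\ge\frac1{4n}\sum_{n<k\le2n-m}\sin^2\angle(u_k,u_{k+m}).\tag{6}$$
Also, $S\le1+\sqrt n$ always. So an event of probability $O(1/T+e^{-cn})$ contributes $O(1)$ to $\mathbb ES^2$.

**Part (a).** Lemma 2 and (2) give $\mathbb E\,\mathsf{err}^2\le C\min\{1,\eta d\}$. Since $\mathsf{err}\ge\mathsf{spr}$, it suffices to prove
$$\mathsf{spr}^2\ge c\min\{1,\eta d\}\qquad\text{with probability }1-O(T^{-2}).\tag{7}$$

Let $\theta_{(k)}$, $\Delta_{(k)}$ and $X_{(k)}$ denote values at the start of probe $k$. Choose $m=\lceil C_1(d/\eta)\log T\rceil$ for a large constant $C_1$. Taking $C_0$ large then makes $n/m$ at least any desired multiple of $\log T$.

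Fix $k\in(n,2n-m]$, and condition on $\mathcal F_{k-m}$ with $X_{(k-m)}\le T^5$. Lemma 2 gives $\|X_t\|_{L^2}\le C\eta d$ from probe $k$ onward. Put $P=I-u_ku_k^\top$. For $j\ge k$, put
$$\delta_j=\theta_{(j+1)}-\theta_{(j)},\qquad\bar\delta_j=\mathbb E[\delta_j\mid\mathcal F_j].$$

*The drift is small.* For any $\mathcal F_j$-measurable unit vector $b$, Cauchy–Schwarz gives
$$|b^\top\bar\delta_j|\le\chi\eta\sum_{t\in\text{probe }j}\sqrt{\mathbb E[(b^\top a_t)^2\mid\mathcal F_j]\;\mathbb E[(a_t^\top\Delta_t)^2\mid\mathcal F_j]}.$$
We bound the summands in $L^2$.

- The teaching round is isotropic and contributes at most $C\sqrt{\eta d}/d$.
- The asks contribute at most the same amount in total, since $J'(J+2)\nu^2\le1/d$.
- The tasting item lies in the uniform plane $\Pi_j$, so $\mathbb E[(b^\top a_t)^2\mid\mathcal F_j]\le2/d$. Moreover, $|a_t^\top\Delta_t|\le\|\operatorname{proj}_{\Pi_j}\Delta_{(j)}\|+\|\Delta_t-\Delta_{(j)}\|$. These two terms have $L^2$ norms at most $C\sqrt\eta$ and $C\eta$.

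Therefore $\|\bar\delta_j\|_{L^2}\le\mu:=C\eta\sqrt{\eta/d}$.

*The noise moves her.* The noise in the teaching round alone gives $\mathbb E\|P(\delta_j-\bar\delta_j)\|^2\ge c_0\eta^2$ for a constant $c_0>0$. So $A_i=\mathbb E\|P\theta_{(k+i)}\|^2$ satisfies $A_0=0$ and
$$A_{i+1}\ge(\sqrt{A_i}-\mu)_+^2+c_0\eta^2.$$
The right side is nondecreasing in $A_i$. It is at least $A_i+c_0\eta^2/2$ when $\sqrt{A_i}\le c_0\eta^2/(4\mu)$. By induction,
$$A_m\ge\min\Big\{\frac{mc_0\eta^2}2,\ \Big(\frac{c_0\eta^2}{4\mu}\Big)^2\Big\}\ge c\eta d.$$

The variable $Y=\|P\theta_{(k+m)}\|^2$ is at most $2X_{(k)}+2X_{(k+m)}$, so $\|Y\|_{L^2}\le C\eta d$. By Paley–Zygmund, $Y\ge c\eta d$ with probability at least a constant $2p_0>0$. By Markov's inequality, $\|\theta_{(k+m)}\|^2\le C(1+\eta d)$ with probability at least $1-p_0$. Thus the event
$$E_k=\big\{\sin^2\angle(u_k,u_{k+m})\ge c\min\{1,\eta d\}\big\}$$
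has conditional probability at least $p_0$.

*Concentration.* The event $E_k\cup\{X_{(k-m)}>T^5\}$ is $\mathcal F_{k+m}$-measurable and has probability at least $p_0$ given $\mathcal F_{k-m}$. Each residue class modulo $2m$ contains at least $n/(4m)$ relevant indices. By Azuma's inequality, a $p_0/2$ fraction of its events occur with probability at least $1-T^{-3}$.

By Lemma 2 and Markov's inequality, all $X_{(j)}\le T^5$ with probability $1-O(T^{-2})$. A union bound and (6) prove (7).

**Part (b).** We may assume $\eta\ge1/\Lambda$ and $B\le\Lambda$ on regular rounds. Let $r_0$ be the constant in the reward assumption. With conditional probability at least $1/6$, probe $k$ has $|\sin\phi_k|\ge1/2$, $|r_{(k)}|\ge r_0$ and a zero teaching item.

On the event of Lemma 3, such a probe has prediction error $|p|\ge r_0/2$ in its tasting round. Therefore
$$\sin\angle(u_k,u_{k+1})\ge|x_k^\top u_{k+1}|-|x_k^\top u_k|\ge\frac{\eta|p|/2-3\Lambda\iota}{B+|p|}-3\iota\ge\frac{c\eta}B.$$
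Azuma's inequality and (6) give $\mathsf{spr}\ge c\eta/B$, except with probability $O(1/T+e^{-cn})$. Since $\mathsf{err}\le2$, the claim follows.

**Part (c).** The first $n$ teaching items are independent, with second moment $I/(2d)$. By the matrix Chernoff bound (Tropp, 2012), $V_t\succeq\frac n{4d}I$ in all retained rounds, except with probability $de^{-n/(16d)}\le1/T$. Then (2) gives $\mathsf{err}\le4\Gamma\sqrt{d/n}$, so $S\le1+4\Gamma/\sqrt d$.

If $\Gamma\le T^{1/4}/4$, then $\rho=1-\mathsf{err}^2/2\ge1/2$. Apply part 3 of Theorem 2 and (1). ∎

**Regularity of the delta rule.** If the noise has a bounded conditional density, the user in part (a) is automatically regular with $\Lambda=T^8$. The gain conditions hold because $\eta\ge1/T$. In each round, the bounds $|r_t|\in[T^{-3},T]$ and $\|\theta_t\|\le T^3$ fail with probability $O(T^{-3})$.

A tasting item has norm at least $T^{-3}$, except with probability $T^{-3}$. After such an item, or a nonzero teaching item, the component of $\theta_{t+1}$ along $a_t$ has conditional density $O(T^4)$. So $\|\theta_{t+1}\|\ge T^{-7}$, except with probability $O(T^{-3})$. The intervening asks move her estimate by less than $T^{-8}$. A union bound completes the check.

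## Appendix C. Omitted Proofs in Section 4.4

On the unit ball, $1-\theta_*^\top a\ge\frac12\|a-\theta_*\|^2$. Hence
$$R_T\ge\frac12\sum_t\|a_t-\theta_*\|^2.\tag{8}$$

**Proof of Theorem 4(a).** Let $\delta^2=1/(4\sqrt T)$. Consider unit vectors $\theta$ with positive first coordinate and all other coordinates equal to $\pm\delta$. For $i\ge2$, put $A_i(\theta)=\mathbb E_\theta\sum_t(a_{t,i}-\theta_i)^2$, and let $\theta'$ be $\theta$ with coordinate $i$ flipped.

The KL divergence between the two interactions, including rewards, is
$$2\delta^2\,\mathbb E_\theta\sum_ta_{t,i}^2\le4\delta^2\big(A_i(\theta)+T\delta^2\big).$$
If $A_i(\theta)\le T\delta^2$, this is at most $1/2$, so the total variation distance is at most $1/2$ by Pinsker's inequality. Since $(x-\delta)^2+(x+\delta)^2\ge2\delta^2$, we get $A_i(\theta)+A_i(\theta')\ge T\delta^2$. This inequality is trivial if $A_i(\theta)>T\delta^2$.

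Averaging over $\theta$, summing over $i$ and using (8) gives regret at least $(d-1)T\delta^2/4$. ∎

**Proof of Theorem 4(b).** Let $\delta^2=1/(\alpha\sqrt T)$, $\vartheta_0=(1,1)$ and $\vartheta_1=(1+\delta,1)$. Instance $i$ has $\sigma_i=1/\|\vartheta_i\|$, parameter $\theta_*=\sigma_i\vartheta_i$ and noise $N(0,\sigma_i^2)$.

*The user.* She is myopic, starts at $u=(1,0)$, and rescales her estimate to unit length after every round. Put $\zeta=\alpha/(2T)$. On consuming $a$ with prediction error $p=r-u^\top a$, she chooses her gain as follows.

1. If $|u^\top a|<\zeta\|a\|$, she uses $w=\zeta a/|p|$. Her new direction depends on the reward only through $\operatorname{sign}(p)$.
2. If $\zeta\|a\|\le|u^\top a|<1/2$, she uses $w=\operatorname{sign}(u^\top a)\|a\|u/(2|p|)$. Her direction does not change.
3. If $|u^\top a|\ge1/2$, she draws $u'=(\cos\alpha,\pm\sin\alpha)$ with a fair sign. She uses $w=(su'-u)/p$, where $s=3/2$ if $p\,u^\top a>0$ and $s=1/2$ otherwise. Her new direction is $u'$.

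Case 1 turns her by at most $\alpha/T$, so she always stays within angle $2\alpha$ of $(1,0)$. In particular, $\rho\ge1/2$.

In case 3, $\|u'-u\|\le3\alpha\le1/10$, which gives $w^\top a\ge1/(10|p|)$. With probability at least $1-1/T$, all values of $|r|$ and $|p|$ lie in $[T^{-3},T]$. So she is regular with $\Lambda=T^4$.

*Her stubbornness.* Each teaching round of PAT triggers case 3 with probability $1/3$. She then lands at an angle between $\alpha$ and $3\alpha$ from $u_k$ with probability at least $1/2$. Azuma's inequality and (6) give $\mathsf{spr}\ge c\alpha$, except with probability $Ce^{-cn}$. Thus $\mathbb ES^2=O(\alpha^{-2})$.

*Information.* Fix any system, and let $R^{(i)}$ be its expected regret on instance $i$. Consider the process of offers, choices and user directions. Its transition laws differ between the instances only in case 1.

In that case, the first coordinate of $a$ has magnitude at most $2\alpha+\zeta$. The variable $p/\sigma_i$ is Gaussian with unit variance and mean $\vartheta_i^\top a-\|\vartheta_i\|u^\top a$. The two means differ by at most $\delta(2\alpha+2\zeta)\le3\alpha\delta$. So each such round contributes at most $5\alpha^2\delta^2$ to the KL divergence.

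On instance 0, each such round costs at least $1-(1+3\alpha)/\sqrt2\ge1/5$. By the chain rule,
$$\mathrm{KL}\le25\alpha^2\delta^2R^{(0)}.$$

If $R^{(0)}>\sqrt T/(50\alpha)$, we are done. Otherwise $\mathrm{KL}\le1/2$, and the total variation distance is at most $1/2$. The two parameters are at distance at least $\delta/4$. By (8), the regrets of any fixed transcript on the two instances sum to at least $T\delta^2/64$. Therefore
$$R^{(0)}+R^{(1)}\ge\frac{T\delta^2}{128}=\frac{\sqrt T}{128\alpha}.\qquad\blacksquare$$
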